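# On quadratic BSDEJs driven by affine Volterra processes with jumps: Lipschitz terminal conditions, sharp Riccati–Volterra bounds and an application

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dro and Gnabeyeu solved a class of quadratic BSDEs with jumps (BSDEJs) driven by an affine Volterra process $X$, for terminal conditions that are affine in $\int_0^TX_s\,ds$. We treat all terminal conditions that are Lipschitz functionals of the path of $X$ in $L^1$. The process $X$ has completely monotone kernels, an inward-pointing drift and finitely many jumps of square-integrable size. The generator need not be convex. It is independent of $y$ up to a deterministic linear term, and it satisfies a comparison condition in the jump variable.

For generators with affine structure, we associate one Riccati–Volterra equation with the lower Lipschitz slope of the terminal condition and one with the upper slope. If both are solvable on $[0,T]$, the BSDEJ has a solution whose martingale integrands lie between those of the two explicit solutions. It is unique among solutions with $Y$ of linear growth and $U$ controlled by the jump sizes. The bounds are attained and, under a non-degeneracy condition, solvability of the two equations is necessary for bounds of this type. Generators without affine structure are covered when two deterministic barriers exist. We apply the result to exponential utility pricing of options on realized variance, for every horizon.

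## 1 Introduction

Backward stochastic differential equations with quadratic growth in $Z$ arise in utility maximization and risk-sensitive control. Bounded terminal conditions were treated by Kobylanski [17], and with jumps by Morlais [19]. For unbounded terminal conditions, Briand and Hu [5] obtain existence from exponential moments. Uniqueness is known under convexity [8] and under some weakenings of it [11].

Another approach, which does not need convexity, is to truncate the generator and prove an a priori bound on $Z$. It was used by Richou [21], Cheridito and Nam [7] and Briand and Richou [6], and with jumps in [13, 14]. These bounds come from the differentiability of a forward equation with Lipschitz coefficients, or from bounds on Malliavin derivatives of the data. They do not cover affine Volterra processes [2, 4], which have square-root coefficients, possibly singular kernels and state-dependent jump intensities, and are given as weak solutions.

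For affine models one can instead look for explicit solutions. Richter [20] did so in the Markovian case. Dro and Gnabeyeu [9, Theorem 3.3] extended this to inhomogeneous affine Volterra processes with jumps. They assume that the terminal condition is affine in $\int_0^TX_s\,ds$ and that a Riccati–Volterra equation has a continuous solution $\psi$. Up to a reversal of time, their solution has
$$Z^i_t=\sigma_i(t)\sqrt{X^i_t}\,\psi_i(t),\qquad U_t(e)=\psi(t)\cdot\eta(e).$$
This covers variance swaps, but not calls or caps on realized variance.

We show that these identities are the equality case of a two-sided estimate. Let the terminal condition be any functional of the path of $X$ with slopes between $\theta^-$ and $\theta^+$. Suppose that the corresponding Riccati–Volterra equations have solutions $\psi^-,\psi^+$ on $[0,T]$. Under Assumptions 2.1 and 3.1, the BSDEJ then has a solution with
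$$\sigma_i\sqrt{X^i}\,\psi^-_i\le Z^i\le\sigma_i\sqrt{X^i}\,\psi^+_i,\qquad \psi^-\cdot\eta\le U\le\psi^+\cdot\eta .$$
No exponential moment of the terminal condition is required. The generator may also be non-affine in $x$, with $\psi^\pm$ replaced by barriers (Theorem 3.5).

Under the same assumptions we complete [9] in two further ways.

- Uniqueness is asserted there among all square-integrable solutions, but it fails in that class (Remark 3.3). We prove it when $Y$ has linear growth and $U$ is controlled by the jump sizes, with no moment condition on $Z$.
- Solvability of the Riccati–Volterra system with jumps is left open there. We give local solvability, a criterion for global solvability, and a converse showing that the condition on the horizon is sharp (Theorem 3.6).

Assumption 3.1 contains two restrictions absent from [9]: a comparison condition in $u$ of the type introduced by Royer [22], and the absence of a term $y\,g_y(u)$.

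The bounds are proved by a coupling. We add to $X$ a small population $\Delta$ whose immigration is switched on where the bound is violated. Then $X+\Delta$ solves the original Volterra equation under an equivalent measure, so the BSDEJs driven by $X$ and by $X+\Delta$ have the same initial value. Comparing them shows that there is no violation.

Several ingredients are classical. Computing a perturbation both pathwise and by Girsanov's theorem goes back to Bismut [3]. Additivity of square-root processes is due to Shiga and Watanabe [23]. Predictable immigration appears, for Markov branching processes, in Li [18], and a superprocess approach to rough square-root processes is developed in [24]. Our uniqueness proof uses changes of measure with controlled entropy on short intervals, as does [8].

**Organization of the work.** Section 2 describes the forward process. Section 3 states the main results and Section 4 gives the application. Section 5 proves Theorem 3.5. The appendix proves the auxiliary facts on deterministic and stochastic Volterra equations.

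## 2 Notations and preliminaries on affine Volterra processes with jumps

### 2.1 Notations

Fix $T>0$ and $d\ge1$. Vectors are ordered componentwise, and $h(u)=e^u-1-u$. We write $\mathbb E_t$ for conditional expectation given $\mathcal F_t$, $\mathcal E$ for the stochastic exponential, and $w\star\tilde N$ for $\int_0^\cdot\int_E w\,\tilde N(ds,de)$. The constant $C$ may change from line to line. A matrix is *Metzler* if its off-diagonal entries are nonnegative.

For a kernel $K$ and a bounded Borel function $G$, define the continuous function
$$(\mathcal KG)(t)=\int_t^TK(s-t)G(s)\,ds .$$
We use calendar time, so our $\psi(t)$ is the $\psi(T-t)$ of [9].

### 2.2 The forward process

**Assumption 2.1.**

1. $K=\operatorname{diag}(K_1,\dots,K_d)$, where each $K_i$ is completely monotone on $(0,\infty)$, nonzero, and in $L^2(0,T)$. The functions $\sigma_i\ge0$ are bounded and Borel, and $g_0\in L^2([0,T];\mathbb R^d)$ is deterministic.
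2. $\nu_0,\dots,\nu_d$ are finite measures on a Polish space $E$, with sum $\bar\nu$. The Borel map $\eta:E\to\mathbb R^d_+$ satisfies $\int|\eta|^2d\bar\nu<\infty$.
3. $D\in\mathbb R^{d\times d}$ satisfies $D_{ij}\ge\int\eta_i\,d\nu_j$ for $i\ne j$.

The third item is the usual inward-pointing condition on $\mathbb R^d_+$, and is empty if $d=1$. In [9] it is assumed instead that nonnegative solutions exist for all nonnegative inputs.

Put $\pi(x,de)=\nu_0(de)+\sum_ix_i\nu_i(de)$. A *weak solution* is a triple $(X,M,N)$ on a filtered space satisfying the usual conditions, with the following properties. The process $X$ is predictable and $\mathbb R^d_+$-valued, with integrable paths. The process $M$ is a continuous local martingale with $M_0=0$ and $d\langle M^i,M^j\rangle=\delta_{ij}\sigma_i^2X^i\,dt$. The marked point process $N$ has compensator $\pi(X_t,de)\,dt$, and $\tilde N$ is the compensated measure. Finally, $dt\otimes d\mathbb P$-a.e.,
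$$X_t=g_0(t)+\int_0^tK(t-s)\,dS_s,\qquad S=\int_0^\cdot DX_s\,ds+M+\eta\star\tilde N.\tag{2.1}$$

We fix a weak solution with $\mathcal F_0$ trivial and $dM_t=\Sigma(t,X_t)\,dW_t$. Here $W$ is a Brownian motion and $\Sigma(t,x)=\operatorname{diag}(\sigma_i(t)\sqrt{x_i})$. The filtration may be larger than that of $(W,N)$. Set
$$g_t(s)=g_0(s)+\int_0^tK(s-r)\,dS_r\quad(s>t),\qquad S^*_t=1+\|g_0\|_{L^1}+\sup_{s\le t}|S_s| .$$
By the stochastic Fubini theorem, (2.1) is equivalent to
$$\int_0^tX_s\,ds=\int_0^tg_0(s)\,ds+\int_0^tK(t-s)S_s\,ds,\qquad t\le T.\tag{2.2}$$
The same theorem gives, for bounded Borel $G$,
$$\int_0^tG\cdot X\,ds+\int_t^TG(s)\cdot g_t(s)\,ds=\int_0^TG\cdot g_0\,ds+\int_0^t\mathcal KG\cdot dS.\tag{2.3}$$

We need moment estimates for a wider class of processes. A *linear growth system* is a nonnegative process $X=g_0+K*dS$, in any dimension, with integrable paths and a diagonal kernel in $L^2$. Here $S=\int b\,dt+M+\eta\star\tilde N$, with $M$ a continuous local martingale and $N$ a marked point process with compensator $\pi_t(de)dt$, and
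$$|b_t|+\frac{d\operatorname{tr}\langle M\rangle_t}{dt}+\int|\eta|^2d\pi_t\le c\,(1+|X_t|).$$

The next three lemmas are proved in Appendix A.2.

**Lemma 2.2.** *Consider a linear growth system.*

*(a) We have $g_t\in L^2(t,T)$ a.s. With $C$ depending only on $c,K,T$,*
$$\int_0^t|X_s|ds\le CS^*_t,\qquad \mathbb E_t[(S^*_T)^2]\le C(S^*_t)^2,\qquad \mathbb E_t\!\int_t^T|X_s|^2ds\le2\int_t^T|g_t(s)|^2ds+C(S^*_t)^2 .$$

*(b) Let $\mathfrak l$ be a continuous local martingale null at $0$, let $\rho\ge0$ be predictable, and put $\Gamma=\mathcal E(\mathfrak l+(\rho-1)\star\tilde N)$. Then $\Gamma$ is a martingale if $\langle\mathfrak l\rangle_T+\int_0^T\!\int(1+\rho)\,d\pi_t\,dt$ is bounded. It is also a martingale if*
$$\frac{d\langle\mathfrak l\rangle_t}{dt}+\int(1+\rho_t)(1+|\eta|^2)\,d\pi_t\le c\,(1+|X_t|).$$
*In the second case $X$ is a linear growth system under $\Gamma_T\cdot\mathbb P$, with a constant depending only on $c$ and the dimension.*

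**Lemma 2.3.** *All weak solutions $(X,M,N)$ of (2.1) have the same law, and $M$ is a fixed non-anticipative function of $(X,N)$. Every square-integrable function $\zeta$ of $(X,N)$ can be written*
$$\zeta=\mathbb E\zeta+\int_0^TP\cdot dM+(U\star\tilde N)_T .$$
*Here $(P,U)$ is predictable for the filtration of $(X,N)$, and $\mathbb E\int_0^T\|P_t,U_t\|_t^2\,dt<\infty$, where*
$$\|p,u\|_t^2:=\sum_i\sigma_i(t)^2X^i_tp_i^2+\int u^2\,\pi(X_t,de).$$

**Lemma 2.4 (Adapted immigration).** *On any filtered probability space, let $I$ be an adapted, càdlàg, nondecreasing $\mathbb R_+^d$-valued process with $I_0=0$ and $\mathbb E|I_T|^2<\infty$. There is an extension of the space, on which martingales remain martingales, carrying a predictable $\Delta\ge0$ with integrable paths such that*
$$\Delta=K*dS^\Delta,\qquad S^\Delta=I+\int_0^\cdot D\Delta_s\,ds+M^\Delta+\eta\star\tilde N^\Delta .$$
*The continuous martingale $M^\Delta$ has brackets $\delta_{ij}\int\sigma_i^2\Delta^i dt$ and is orthogonal to the continuous local martingales of the original space. The point process $N^\Delta$ has compensator $\sum_i\Delta^i_t\nu_i(de)dt$, and a.s. shares no jump time with any given point process of the original space.*

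## 3 Quadratic BSDEJs with Lipschitz terminal conditions

### 3.1 The data and the notion of solution

We study
$$Y_t=\Phi(X)+\int_t^Tf(s,X_s,Z_s,U_s)\,ds-\int_t^TZ_s\cdot dW_s-\int_t^T\!\!\int_EU_s(e)\,\tilde N(ds,de).\tag{3.1}$$
An additional term $c_y(t)y$, with $c_y$ bounded and deterministic, is removed by passing to $e^{-\int_t^Tc_y}Y_t$. The assumptions below then refer to the transformed generator.

Let $\theta^-\le\theta^+$ be bounded Borel functions from $[0,T]$ to $\mathbb R^d$. We write $\Phi\in\operatorname{Lip}(\theta^-,\theta^+)$ if
$$\int_0^T\theta^-\cdot v\,dt\le\Phi(x+v)-\Phi(x)\le\int_0^T\theta^+\cdot v\,dt\qquad\text{for all }x,v\in L^1([0,T];\mathbb R^d_+).\tag{3.2}$$
Every Lipschitz functional on $L^1([0,T];\mathbb R_+^d)$ belongs to such a class. The terminal conditions of [9] are those for which $\theta^-=\theta^+$ is constant.

Let $\mathcal O$ be a product of $d$ intervals containing $0$, for instance $\mathbb R^d$ or $\mathbb R^d_-$. For $q^-\le q^+$ in $\mathcal O$, let $\mathcal U[q^-,q^+]$ be the set of Borel functions $u$ on $E$ with $q^-\cdot\eta\le u\le q^+\cdot\eta$, viewed in $L^0(\bar\nu)$. The generator $f$ is Borel, and need only be defined for $u$ in these sets. Put
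$$H(t,x,p,u)=f(t,x,\Sigma(t,x)p,u).$$

**Assumption 3.1.** For all $q^-\le0\le q^+$ in $\mathcal O$ there are a constant $L>0$ and Borel functions $0<\kappa\le1$ and $\ell\ge0$ on $E$, with $\int\ell\,(1+|\eta|^2)\,d\bar\nu<\infty$, such that the following hold for all $t,x,z,z'$, all $p\in[q^-,q^+]$ and all $u\ge u'$ in $\mathcal U[q^-,q^+]$:
$$|f(t,x,0,0)|\le L(1+|x|),\tag{F1}$$
$$|f(t,x,z,u)-f(t,x,z',u)|\le L\sum_i\big(\sqrt{x_i}+|z_i|+|z_i'|\big)|z_i-z_i'|,\tag{F2}$$
$$\int(\kappa-1)(u-u')\,d\pi(x)\le H(t,x,p,u)-H(t,x,p,u')\le\int\ell\,(u-u')\,d\big(\pi(x)+|x|\nu_0\big).\tag{F3}$$

Write $\bar\pi(x)=\pi(x)+\ell\,(\pi(x)+|x|\nu_0)$. On $[q^-,q^+]\times\mathcal U[q^-,q^+]$, the assumption gives $|H|\le C(1+|x|)$ and
$$|H(t,x,p,u)-H(t,x,p',u')|\le C\sum_i\sigma_ix_i|p_i-p'_i|+\int|u-u'|\,d\bar\pi(x).\tag{3.3}$$

We say that $f$ has *affine structure* if
$$H(t,x,p,u)=H_0(t,u)+\sum_ix_iH_i(t,p_i,u).$$
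The generators of [9] with $c_y=g_y=0$ have affine structure. In the notation of that paper, $H_0=c+\int g(t,u)d\nu_0$ and
$$H_i=c^i_{zz}\sigma_i^2p_i^2+\Big(c^i_{z\sqrt x}+\int g^i_{z\sqrt x}(t,u)\,d\nu_0\Big)\sigma_ip_i+c_x^i+\int g^i_x(t,u)\,d\nu_0+\int g_\nu(t,u)\,d\nu_i .$$
Without jumps they all satisfy Assumption 3.1 with $\mathcal O=\mathbb R^d$, whatever the signs of the $c^i_{zz}$. With the jump term $\int h(u)\,d\pi(x)$ they satisfy it on $\mathcal O=\mathbb R^d_-$, with $\kappa=e^{q^-\cdot\eta}$ and $\ell=0$. For this jump term one may also take $\mathcal O=\mathbb R^d$ if $\eta$ has all exponential moments under $\bar\nu$.

**Definition 3.2.** A *tempered solution* is a triple $(Y,Z,U)$ satisfying (3.1), with $Y$ adapted and càdlàg and $Z,U$ predictable, such that:

- $\int_0^T|Z_t|^2dt<\infty$ a.s.;
- $|Y_t|\le CS_t^*$ for a constant $C$;
- $U$ takes values in $\mathcal U[q^-,q^+]$ for some $q^\pm\in\mathcal O$.

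Integrands are identified when their stochastic integrals agree. If $K$ is the identity and $g_0$ is constant, the second condition is linear growth in $\sup_{s\le t}|X_s|$.

**Remark 3.3.** A growth condition is needed for uniqueness. Take $d=1$, no jumps, $f=z^2/2$ and $\Phi=0$, so that the explicit solution is zero. For $y>0$ let $\tau$ be the first zero of
$$y+\int_0^t\frac{dW_s}{\sqrt{T-s}}-\frac12\int_0^t\frac{ds}{T-s},$$
and let $Y$ be this process stopped at $\tau$. In the clock $\log\frac{T}{T-t}$ the process is a Brownian motion with drift $-1/2$. Hence $\tau<T$ a.s., and $Z_t=(T-t)^{-1/2}1_{t\le\tau}$ satisfies $\mathbb E\int_0^TZ^2dt=2y$. Thus every $y>0$ gives another solution in the class of [9, Theorem 3.3]. Non-uniqueness of this kind was observed by Frei, Mocha and Westray [12].

### 3.2 Intuition from the branching property

This paragraph is motivation only. A jump of $S$ of size $\eta$ at time $t$ adds to $X$ an independent nonnegative population $\Delta$. By (3.2), it changes the terminal condition by at most $\int\theta^+\cdot\Delta\,ds$. The latter is an affine terminal condition for $\Delta$, and its value at time $t$ is $\psi^+(t)\cdot\eta$. So one expects $U_t\le\psi^+(t)\cdot\eta$. Infinitesimal jumps suggest the corresponding bound for $Z$.

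### 3.3 General case and main results

**Definition 3.4.** Let $G^\pm$ be bounded Borel functions. We call $\psi^\pm=\mathcal KG^\pm$ *barriers* for $(f,\theta^-,\theta^+)$ if they take values in $\mathcal O$, if $\psi^-\le\psi^+$, and if for some $L'\ge 0$ and both signs
$$\begin{aligned}&\pm\Big[H(t,x+v,p,u)-H(t,x,p,u)+v\cdot\big(\theta^\pm+D^\top\psi^\pm-G^\pm\big)(t)\Big]\\&\qquad\le\sum_iv_i\Big(L'\sigma_i(t)\,|p_i-\psi_i^\pm(t)|+\int|u-\psi^\pm(t)\cdot\eta|\,d\nu_i\Big).\end{aligned}\tag{3.4}$$
This is required for all $t$, all $x,v\in\mathbb R^d_+$, all $p\in[\psi^-(t),\psi^+(t)]$ and all $u\in\mathcal U[\psi^-(t),\psi^+(t)]$.

**Theorem 3.5.** *Let Assumptions 2.1 and 3.1 hold, and let $\psi^\pm$ be barriers for $(f,\theta^-,\theta^+)$. For every $\Phi\in\operatorname{Lip}(\theta^-,\theta^+)$, the BSDEJ (3.1) has exactly one tempered solution. It satisfies $Z_t=\Sigma(t,X_t)P_t$ with $P$ predictable, and*
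$$\psi^-(t)\le P_t\le\psi^+(t),\qquad\psi^-(t)\cdot\eta\le U_t\le\psi^+(t)\cdot\eta .\tag{3.5}$$
*In particular,*
$$\mathbb E\Big[\sup_{t\le T}Y_t^2+\int_0^T|Z_t|^2dt+\int_0^T\!\!\int U_t^2\,\pi(X_t,de)\,dt\Big]<\infty.$$

The proof is in Section 5. For $f$ with affine structure and $\theta$ bounded Borel, consider the Riccati–Volterra equation
$$\psi(t)=\int_t^TK(s-t)R^\theta(s,\psi(s))\,ds,\qquad R_i^\theta(t,q)=\theta_i(t)+(D^\top q)_i+H_i(t,q_i,q\cdot\eta).\tag{3.6}$$
Its solutions are understood to be continuous and $\mathcal O$-valued.

**Theorem 3.6.** *Let Assumptions 2.1 and 3.1 hold, and let $f$ have affine structure.*

*(a) Equation (3.6) has at most one solution on any interval $[t_0,T]$. If $\mathcal O$ is open, there is either a solution on $[0,T]$, or a solution on some $(t_*,T]$ that stays in no compact subset of $\mathcal O$. If $\mathcal O\supset\mathbb R^d_-$, $R^\theta(t,0)\le0$, and $R_i^\theta(t,q)\ge-C(1+|q|)$ for all $i$ and $q\le0$, there is a solution on $[0,T]$, and it is nonpositive.*

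*(b) Suppose that (3.6) has solutions $\psi^\pm$ on $[0,T]$ for $\theta=\theta^\pm$. Then they are barriers, so Theorem 3.5 applies to every $\Phi\in\operatorname{Lip}(\theta^-,\theta^+)$. The bounds (3.5) are attained. Indeed, if $\psi$ solves (3.6) on $[0,T]$ and $\Phi(x)=\Xi+\int_0^T\theta\cdot x\,dt$, the tempered solution has $P=\psi$, $U=\psi\cdot\eta$ and*
$$Y_t=\Xi+\int_0^t\theta\cdot X\,ds+\int_t^T\Big(R^\theta(s,\psi(s))\cdot g_t(s)+H_0(s,\psi(s)\cdot\eta)\Big)ds.\tag{3.7}$$

*(c) Conversely, let $\mathcal O$ be open, and let $\sigma_i(t)\mathbb E[X_t^i]>0$ for all $i$ and a.e. $t$. Suppose that every $\Phi\in\operatorname{Lip}(\theta^-,\theta^+)$ admits a tempered solution with $Z=\Sigma P$ and $P$ valued in a compact subset of $\mathcal O$. Then (3.6) is solvable on $[0,T]$ for both $\theta^-$ and $\theta^+$.*

**Remarks.**

1. Formula (3.7) is that of [9], and corresponds to $\theta^-=\theta^+$.

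2. The mean–variance system of [9, Proposition 4.3], with risk premia $\vartheta_i$ and correlations $\varrho_i$, has
$$R_i(t,q)=-\vartheta_i^2-2\vartheta_i\varrho_i\sigma_iq_i+(D^\top q)_i+\tfrac12(1-2\varrho_i^2)\sigma_i^2q_i^2+\int h(q\cdot\eta)\,d\nu_i .$$
If all $\varrho_i^2\le1/2$, part (a) gives a unique nonpositive solution for every $d$ and $T$.

3. Without affine structure, barriers exist for short horizons if $[-1,1]^d\subset\mathcal O$ and $|H(t,x+v,p,u)-H(t,x,p,u)|\le L_0\sum_iv_i$ on $[-\mathbf 1,\mathbf 1]\times\mathcal U[-\mathbf 1,\mathbf 1]$. Put
$$c=L_0+\|\theta^-\|_\infty+\|\theta^+\|_\infty+\sum_{i,j}|D_{ij}|.$$
Then $G^\pm=\pm c\mathbf 1$ works whenever $c\max_i\int_0^TK_i\le1$. Section 4 gives a non-affine example with barriers for every $T$.

**Proof of Theorem 3.6.** We have $H_i(t,p_i,u)=\lim_{r\to\infty}r^{-1}H(t,re_i,p,u)$. So on each set $[q^-,q^+]\times\mathcal U[q^-,q^+]$, the function $H_i$ is bounded and $C\sigma_i(t)$-Lipschitz in $p_i$. Moreover, for $u\ge u'$,
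$$-\int(u-u')\,d\nu_i\le H_i(t,p_i,u)-H_i(t,p_i,u')\le\int\ell\,(u-u')\,d(\nu_0+\nu_i).\tag{3.8}$$
Hence $R^\theta$ is bounded and Lipschitz in $q$ on compact rectangles of $\mathcal O$. For $j\ne i$, increasing $q_j$ by $r\ge0$ changes $R_i^\theta$ by at least $r(D_{ji}-\int\eta_jd\nu_i)\ge0$. Lemma A.2 therefore gives (a), as well as $\psi^-\le\psi^+$ in (b).

With $G^\pm=R^{\theta^\pm}(\cdot,\psi^\pm)$, the left side of (3.4) equals
$$\pm\sum_iv_i\big[H_i(t,p_i,u)-H_i(t,\psi_i^\pm,\psi^\pm\cdot\eta)\big].$$
So (3.4) follows from the Lipschitz bound in $p_i$ and the first inequality in (3.8).

By (2.3), the process (3.7) satisfies $Y_T=\Phi(X)$ and
$$dY_t=-H(t,X_t,\psi,\psi\cdot\eta)\,dt+\psi\cdot dM_t+\int\psi\cdot\eta\,\tilde N(dt,de).$$
Thus $Y_t=\mathbb E_t[\Phi(X)+\int_t^TH\,ds]$, and Lemma 2.2(a) gives $|Y_t|\le CS^*_t$. This proves (b).

For (c), let $\theta\in\{\theta^-,\theta^+\}$. Take the given solution for $\Phi(x)=\int\theta\cdot x\,dt$, and a compact rectangle of $\mathcal O$ containing the values of $P$. Suppose that the maximal solution $\psi$ exists only on $(t_*,T]$. For $t_0>t_*$, the preceding computation, with $R^\theta(\cdot,\psi)1_{[t_0,T]}$ in (2.3), shows that (3.7) is a tempered solution on $[t_0,T]$. Proposition 5.2 gives $\sigma_i\sqrt{X^i}(P^i-\psi_i)=0$ a.e. on that interval. By non-degeneracy and continuity, $\psi$ stays in the rectangle on $(t_*,T]$. This contradicts (a). $\square$

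## 4 Application to indifference pricing of options on realized variance

### 4.1 The market model

Let $B$ be a $d$-dimensional Brownian motion with $\langle B^i,W^j\rangle_t=\delta_{ij}\varrho_it$, where $\varrho_i\in[-1,1]$. The interest rate is zero. Holding the amount $\alpha^i_t$ in stock $i$ gives the wealth
$$V^\alpha_t=v_0+\sum_i\int_0^t\alpha^i_s\Big(\vartheta_i(X^i_s)X^i_s\,ds+\sqrt{X^i_s}\,dB^i_s\Big).$$
We assume that $\vartheta_i$ is bounded, that $x\mapsto x\vartheta_i(x)$ is Lipschitz, and that $x\mapsto x\vartheta_i(x)^2$ is Lipschitz and nondecreasing. Constant $\vartheta_i$ gives the model of [9, 10].

A predictable $\alpha$ for which these integrals exist is *admissible* if $\alpha$ is bounded or $V^\alpha$ is bounded below. The investor has risk aversion $\gamma>0$ and receives $\Psi(X)$ at time $T$, where $\Psi\in\operatorname{Lip}(0,w)$ for some $w\in\mathbb R^d_+$. An example is the call $\big(w\cdot\int_0^TX_t\,dt-k\big)^+$.

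### 4.2 The optimal strategy: a verification argument

Take $\Phi=-\gamma\Psi$, $\mathcal O=\mathbb R^d_-$ and
$$f(t,x,z,u)=\tfrac12|z|^2-\tfrac12\sum_i\big(\vartheta_i(x_i)\sqrt{x_i}+\varrho_iz_i\big)^2+\int h(u)\,d\pi(x).$$

**Theorem 4.1.** *Under Assumption 2.1 and the conditions of Section 4.1, for every $T$, this BSDEJ has a unique tempered solution, and $P$ is bounded. The bounded strategy*
$$\alpha^{*i}_t=\gamma^{-1}\big(\vartheta_i(X^i_t)+\varrho_i\sigma_i(t)P^i_t\big)$$
*maximizes $\mathbb E[-e^{-\gamma(V_T^\alpha+\Psi(X))}]$ over admissible strategies, and the maximum is $-e^{-\gamma v_0+Y_0}$. The buyer's indifference price is therefore $(Y_0^0-Y_0)/\gamma$, where $Y^0$ is the solution for $\Psi=0$.*

For constant $\vartheta_i$, Theorem 3.6(a) and (b) moreover confine $P$ between the solutions of (3.6) for $\theta=-\gamma w$ and $\theta=0$.

**Proof.** Assumption 3.1 holds with $\kappa=e^{q^-\cdot\eta}$ and $\ell=0$. We have
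$$H=\sum_i\Big(-\tfrac12x_i\vartheta_i(x_i)^2-x_i\vartheta_i(x_i)\varrho_i\sigma_ip_i+\tfrac12(1-\varrho_i^2)\sigma_i^2x_ip_i^2\Big)+\int h(u)\,d\pi(x).$$
For $u\le0$ we have $0\le h(u)\le|u|$. So there is $c>0$ such that, for $p\le0$, $u\le0$ and $v\ge0$,
$$c\sum_iv_i(p_i-1)\le H(t,x+v,p,u)-H(t,x,p,u)\le\sum_iv_i\Big(c\,\sigma_i(|p_i|+p_i^2)+\int|u|\,d\nu_i\Big).$$
Let $G^+=0$, so that $\psi^+=0$. Let $\psi^-=\mathcal KG^-$ solve the linear equation given by
$$G^-=-\gamma w-c\mathbf 1+D^\top\psi^-+c\psi^- .$$
By Lemma A.1, $\psi^-$ is continuous and nonpositive. The two inequalities above give (3.4) with $\theta^-=-\gamma w$ and $\theta^+=0$. Hence Theorem 3.5 applies.

By Itô's formula,
$$\Gamma:=e^{-\gamma(V^{\alpha^*}-v_0)+Y-Y_0}=\mathcal E\Big(-\gamma\sum_i\int\alpha^{*i}\sqrt{X^i}\,dB^i+\int Z\cdot dW+(e^U-1)\star\tilde N\Big).$$
This is a martingale by Lemma 2.2(b). Under $\mathbb Q=\Gamma_T\cdot\mathbb P$, the process $\int\sqrt{X^i}dB^i$ has drift $-\vartheta_i(X^i)X^i$, so every $V^\alpha$ is a local martingale. It is a martingale if $\alpha$ is bounded, by Lemma 2.2, and a supermartingale if it is bounded below. Jensen's inequality gives
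$$\mathbb E\big[e^{-\gamma(V^\alpha_T+\Psi(X))}\big]=e^{-\gamma v_0+Y_0}\,\mathbb E^{\mathbb Q}\big[e^{-\gamma(V_T^\alpha-V_T^{\alpha^*})}\big]\ge e^{-\gamma v_0+Y_0},$$
with equality for $\alpha=\alpha^*$. $\square$

## 5 Technical proofs: proof of Theorem 3.5

Let $\hat p=(p\vee\psi^-(t))\wedge\psi^+(t)$ and $\hat u=(u\vee(\psi^-(t)\cdot\eta))\wedge(\psi^+(t)\cdot\eta)$. The truncated generator is
$$\hat H(t,x,p,u)=H(t,x,\hat p,\hat u).$$
For $\hat H$, the objects $\kappa,\ell,\bar\pi$ refer to a fixed compact rectangle of $\mathcal O$ containing the values of $\psi^\pm$.

### 5.1 Linearization

**Lemma 5.1.** *Let $(P,U)$ and $(P',U')$ be predictable, with values in $[q^-,q^+]\times\mathcal U[q^-,q^+]$. There are predictable $a,\rho$ with $|a|\le C$, $\rho\ge\kappa$ and $\rho\,\pi(X)\le\bar\pi(X)$ such that*
$$H(t,X,P',U')-H(t,X,P,U)=\sum_ia_i\sigma_iX^i(P'^i-P^i)+\int(\rho-1)(U'-U)\,d\pi(X).$$
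*The same holds for $\hat H$ and arbitrary predictable pairs. The integral converges absolutely, and $C$ does not depend on the pairs.*

**Proof.** By (3.3), the increment in $p$ equals $rC\sum_i\sigma_iX^i|P'^i-P^i|$ for a predictable $r\in[-1,1]$. Take $a_i=rC\operatorname{sgn}(P'^i-P^i)$.

Let $\bar\rho=d\bar\pi(X)/d\pi(X)\ge1$. On $\{U'\ge U\}$ put $(\rho_1,\rho_2)=(\kappa,\bar\rho)$, and elsewhere put $(\rho_1,\rho_2)=(\bar\rho,\kappa)$. Apply (F3) to the pairs $(U',U\wedge U')$ and $(U,U\wedge U')$. This shows that the increment in $u$ lies between the two numbers $\int(\rho_j-1)(U'-U)\,d\pi(X)$, $j=1,2$. A predictable convex combination of $\rho_1$ and $\rho_2$ gives equality.

Truncation multiplies each difference $P'^i-P^i$ or $U'(e)-U(e)$ by a factor in $[0,1]$. Multiplying $a_i$ and $\rho-1$ by these factors preserves the bounds. This proves the claim for $\hat H$. $\square$

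By Lemma 2.2(b), the density
$$\mathcal E\Big(\sum_i\int a_i\sigma_i^{-1}1_{\sigma_i>0}\,dM^i+(\rho-1)\star\tilde N\Big)_T$$
defines an equivalent probability, which we call the *measure attached to* $(a,\rho)$. Under it, $M^i$ has drift $a_i\sigma_iX^i$ and $N$ has compensator $\rho\,\pi(X)dt$. Lemma 2.2(a) holds under it, with constants independent of the pairs.

### 5.2 Uniqueness

**Proposition 5.2.** *Let Assumptions 2.1 and 3.1 hold. Let $(Y,Z,U)$ and $(\bar Y,\bar Z,\bar U)$ be tempered solutions on $[t_0,T]$ with the same terminal value. If $Z=\Sigma P$ with $P$ valued in a compact subset of $\mathcal O$, the two solutions coincide.*

**Proof.** Write $\delta Y=\bar Y-Y$, and likewise $\delta Z$ and $\delta U$. Fix $c_0>0$ with $|\delta Y|\le c_0S^*$, and one rectangle suitable for $P$, $U$ and $\bar U$. By (F2) and Lemma 5.1,
$$f(t,X,\bar Z,\bar U)-f(t,X,Z,U)=A+\int(\rho-1)\,\delta U\,d\pi(X),\qquad|A|\le L_1\sum_i\sqrt{X^i}\,|\delta Z^i|+L|\delta Z|^2,$$
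for some constant $L_1$. Put $\mu^i=L_1\sqrt{X^i}\operatorname{sgn}(\delta Z^i)+2L\,\delta Z^i$. Then $\mu\cdot\delta Z-A\ge L|\delta Z|^2$.

Suppose that $\delta Y_{t_1}=0$. Let $t\in[t_0,t_1)$ satisfy $t_1-t\le\epsilon_0$, where $\epsilon_0$ is chosen below. Assume for a contradiction that $\Omega_k=\{\delta Y_t\ge1/k,\ S^*_t\le k\}$ has positive probability for some $k$. Define
$$\tau_n=\inf\Big\{r\ge t:\int_t^r(|X|+|\delta Z|^2)\,ds\ge n\Big\}\wedge t_1 .$$
Let $\mathbb Q_n$ be the measure that gives $W$ the drift $\mu$ and $N$ the compensator $\rho\,\pi(X)ds$ on $(t,\tau_n]$, and changes nothing elsewhere. It exists by the first case of Lemma 2.2(b). Let $\mathbb E^n$ denote expectation under $\mathbb Q_n(\cdot\mid\Omega_k)$. Put
$$a_n=\int_t^{\tau_n}|X|\,ds,\qquad e_n=\int_t^{\tau_n}|\delta Z|^2ds,\qquad s_n=\sup_{[t,\tau_n]}|S-S_t| .$$
Let $m_n$ be the supremum on $[t,\tau_n]$ of the norm of the $\mathbb Q_n$-martingale part of $S-S_t$.

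On $[t,\tau_n]$, the process $\delta Y$ has $\mathbb Q_n$-drift $\mu\cdot\delta Z-A$ and a square-integrable martingale part. Since $\delta Y_{t_1}=0$,
$$\frac1k\le\mathbb E^n[\delta Y_{\tau_n}-Le_n]\le\mathbb E^n\big[1_{\tau_n<t_1}\,c_0(k+s_n)-Le_n\big].\tag{5.1}$$

By (2.2), $a_n\le Ck+C\|K\|_{L^1(0,\epsilon_0)}\,s_n$. The $\mathbb Q_n$-decomposition of $S$ and Young's inequality give
$$s_n\le C(1+a_n)+C\sqrt{a_ne_n}+m_n\le C(1+a_n)+\frac{L}{4c_0}e_n+m_n .$$
These constants do not depend on $n,k,t,t_1$. We can therefore fix $\epsilon_0>0$, independently of $n,k,t,t_1$, so that
$$s_n\le C_k+2m_n+\frac{L}{2c_0}e_n .$$
Inserting this in (5.1) gives
$$\frac1k+\frac L2\,\mathbb E^ne_n\le C_k\,\mathbb E^n\big[1_{\tau_n<t_1}(1+m_n)\big].\tag{5.2}$$

By Doob's inequality, the bounds on $a_n$ and $s_n$, and (5.2),
$$\mathbb E^nm_n^2\le C(1+\mathbb E^na_n)\le C_k(1+\mathbb E^nm_n).$$
All terms are finite. Hence $\mathbb E^nm_n^2$, $\mathbb E^ne_n$ and $\mathbb E^na_n$ are bounded in $n$. On $\{\tau_n<t_1\}$ we have $a_n+e_n=n$, so $\mathbb E^n1_{\tau_n<t_1}\to0$. By Cauchy–Schwarz, the right side of (5.2) tends to zero, a contradiction.

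Thus $\delta Y_t\le0$. The same argument applies to $(-\delta Y,-\delta Z,-\delta U)$, so $\delta Y_t=0$. Starting from $t_1=T$, finitely many steps give $\delta Y=0$ on $[t_0,T]$. The continuous martingale part and the jumps of $\delta Y$ then vanish, so $\delta Z=0$ and $\delta U=0$. $\square$

### 5.3 The truncated equation

**Proposition 5.3.** *For every weak solution $(X,M,N)$ of (2.1), there is a solution of*
$$Y_t=\Phi(X)+\int_t^T\hat H(s,X_s,P_s,U_s)\,ds-\int_t^TP\cdot dM-\int_t^T\!\!\int U\,d\tilde N\tag{5.3}$$
*with $|Y_t|\le CS_t^*$ and $\mathbb E\int_0^T\|P,U\|_t^2dt<\infty$. It can be chosen so that $Y_0$ is the same constant for all weak solutions.*

**Proof.** Put $H^n(t,p,u)=1_{|X_t|\le n}\,\hat H(t,X_t,p,u1_{\ell\le n})$. By (3.3), $H^n$ is bounded, and Lipschitz for $\|\cdot\|_t$ with a deterministic constant. Moreover $|H^n|\le C(1+|X_t|)$, and
$$|H^n(t,p,u)-\hat H(t,X_t,p,u)|\le C(1+|X_t|)(1_{|X_t|>n}+r_n),\qquad r_n=\int_{\ell>n}(1+\ell)|\eta|\,d\bar\nu\downarrow0 .\tag{5.4}$$
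We have $|\Phi(X)|\le CS_T^*\in L^2$. By Lemma 2.3, the usual Picard iteration gives a square-integrable solution $(Y^n,P^n,U^n)$ with generator $H^n$. Taking conditional expectations,
$$|Y^n_t|\le C\,\mathbb E_tS_T^*\le CS^*_t,$$
uniformly in $n$.

Let $m\ge n$. Linearize $\hat H$ between $(P^n,U^n)$ and $(P^m,U^m)$, and let $\mathbb Q$ be the attached measure. Under $\mathbb Q$, the process $Y^n-Y^m$ is a local martingale plus a drift bounded by twice the right side of (5.4). The local martingale is dominated by $CS_T^*$, so it is a martingale. Since $(1+|x|)1_{|x|>n}\le2|x|^2/n$, Lemma 2.2 gives
$$|Y_t^n-Y^m_t|\le C\Big(\frac1n+r_n\Big)\Big((S_t^*)^2+\int_t^T|g_t(s)|^2ds\Big)\quad\text{a.s., for each }t .$$
By Itô's formula under $\mathbb P$ and dominated convergence,
$$\mathbb E\int_0^T\|P^n-P^m,U^n-U^m\|_t^2\,dt\le C\,\mathbb E\int_0^T|Y^n_t-Y_t^m|\,(1+|X_t|)\,dt\longrightarrow0 .$$

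Let $(P,U)$ be the limit. Along a subsequence, $\|P^n-P,U^n-U\|_t\to0$ a.e. Then $H^n(t,P^n,U^n)\to\hat H(t,X,P,U)$ a.e., by (5.4), (3.3) and the domination $|\hat U^n-\hat U|\le C|\eta|\in L^1(\bar\pi(X_t))$. The generators are dominated by $C(1+|X_t|)$, so we can pass to the limit and obtain (5.3).

The whole construction takes place in the filtration of $(X,N)$. By Lemma 2.3, it can be carried out once on the canonical space of $(X,M,N)$ and pulled back to any weak solution. This gives the last assertion. $\square$

### 5.4 The truncation is inactive

Let $(Y,P,U)$ be given by Proposition 5.3. We prove the upper bounds in (3.5). Fix $n\ge1$, and put
$$\tau=\inf\Big\{t:\int_0^t\big(|X_s|+\|P,U\|_s^2\big)ds\ge n\Big\}\wedge T,$$
$$\beta^i_t=1_{\{t\le\tau,\ P^i_t>\psi_i^+(t)\}},\qquad\beta_t^0(e)=1_{\{t\le\tau,\ U_t(e)>\psi^+(t)\cdot\eta(e),\ \kappa(e)\ge1/n\}} .$$
For a pair of processes $(p,u)$, let
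$$J_t(p,u)=\int_0^t\Big(\sum_{i=1}^d\beta^i\sigma_i^2X^ip^i+\int\beta^0u\,d\pi(X)\Big)ds,\qquad\mathcal V=J_T(P-\psi^+,U-\psi^+\cdot\eta).$$
The variable $\mathcal V$ is nonnegative and bounded. It suffices to show that $\mathcal V=0$ a.s., for each $n$. Below, $\varepsilon\in(0,1)$, and constants may depend on $n$ but not on $\varepsilon$.

**Step 1** (*The coupling*). By thinning an independent Poisson random measure, add to the space a point process $N^I$ with compensator $\varepsilon\beta^0\pi(X)dt$. Apply Lemma 2.4 with
$$I^i_t=\varepsilon\int_0^t\beta^i\sigma_i^2X^i\,ds+\int_0^t\!\!\int\eta_i\,dN^I .$$
Call the resulting probability $\mathbb P_\varepsilon$. The point processes $N,N^I,N^\Delta$ have no common jump time. With marks in three copies of $E$, the pair $(X,\Delta)$ is a linear growth system whose constant does not depend on $\varepsilon$. Put
$$X'=X+\Delta,\qquad M'^i=M^i+M^{\Delta,i}+\varepsilon\int_0^\cdot\beta^i\sigma_i^2X^i\,ds,\qquad N'=N+N^\Delta+N^I .$$
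Then $X'=g_0+K*dS'$, where
$$S'=S+S^\Delta=\int_0^\cdot DX'\,ds+M'+\eta\star\big(N'-\pi(X')ds\big).$$

Apply Lemma 2.2(b) with
$$\mathfrak l=-\varepsilon\sum_i\int\beta^i\frac{X^i}{X'^i}1_{X'^i>0}\,d(M^i+M^{\Delta,i}),$$
and with all three intensities multiplied by
$$\frac{d\pi(X')}{d\big(\pi(X')+\varepsilon\beta^0\pi(X)\big)}\in[1/2,1].$$
Under the resulting measure, which is equivalent to $\mathbb P_\varepsilon$, the triple $(X',M',N')$ is a weak solution of (2.1). Let $(Y',P',U')$ be the corresponding solution from Proposition 5.3. Then
$$Y'_0=Y_0,\qquad|Y'_t|\le C\big(S_t^*+\sup_{s\le t}|S_s^\Delta|\big).$$
Since the measures are equivalent, the equation for $Y'$ also holds under $\mathbb P_\varepsilon$.

**Step 2** (*Comparison with the affine solution for $\Delta$*). Put
$$\Lambda_t=\int_0^t\psi^+\cdot dS^\Delta-\int_0^t(G^+-\theta^+)\cdot\Delta\,ds,\qquad\Upsilon=Y'-Y-\Lambda .$$
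Identity (2.3) for $\Delta$ gives $\Lambda_T=\int_0^T\theta^+\cdot\Delta\,dt$. By (3.2),
$$\Upsilon_0=0,\qquad-C\int_0^T|\Delta|\,dt\le\Upsilon_T\le0 .\tag{5.5}$$
Subtracting the three equations gives
$$\begin{aligned}d\Upsilon={}&-(A^X+A^\Delta)\,dt+(P'-P)\cdot dM+\int(U'-U)\,d\tilde N\\&+(P'-\psi^+)\cdot dM^\Delta+\int(U'-\psi^+\cdot\eta)\,d\tilde N^\Delta\\&+\varepsilon\,dJ(P'-\psi^+,U'-\psi^+\cdot\eta)+\int(U'-\psi^+\cdot\eta)\,d\tilde N^I,\end{aligned}$$
where
$$A^X=\hat H(t,X,P',U')-\hat H(t,X,P,U),$$
$$A^\Delta=\hat H(t,X+\Delta,P',U')-\hat H(t,X,P',U')+\Delta\cdot(\theta^++D^\top\psi^+-G^+).$$

Let $(a,\rho)$ linearize $A^X$ as in Lemma 5.1. The two inequalities (3.4) give $|A^\Delta|\le C|\Delta|$ and
$$A^\Delta\le\bar A:=\sum_i\Delta^i\Big(L'\sigma_i(\psi_i^+-\hat P'^i)+\int(\psi^+\cdot\eta-\hat U')\,d\nu_i\Big)\le C|\Delta| .$$
Truncation multiplies $P'^i-\psi^+_i$ and $U'-\psi^+\cdot\eta$ by factors in $[0,1]$. Hence there are predictable $a^\Delta_i\in[-L',0]$ and $\rho^\Delta\in[0,1]$ such that
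$$\bar A=\sum_i\Delta^i\Big(a^\Delta_i\sigma_i(P'^i-\psi_i^+)+\int(\rho^\Delta-1)(U'-\psi^+\cdot\eta)\,d\nu_i\Big).$$

By Lemma 2.2(b), there is a probability $\mathbb Q=\Gamma_T\cdot\mathbb P_\varepsilon$ under which:

- $M^i$ has drift $a_i\sigma_iX^i$, and $M^{\Delta,i}$ has drift $a_i^\Delta\sigma_i\Delta^i$;
- the intensities of $N$, $N^\Delta$ and $N^I$ are multiplied by $\rho$, $\rho^\Delta$ and $1$ respectively.

Under $\mathbb Q$,
$$\Upsilon_t=\int_0^t(\bar A-A^\Delta)\,ds+\varepsilon J_t(P'-\psi^+,U'-\psi^+\cdot\eta)+\mathfrak m_t,\qquad0\le\bar A-A^\Delta\le C|\Delta|,\tag{5.6}$$
where $\mathfrak m$ is a local martingale null at $0$.

**Step 3** (*The added population is small*). We claim that under both $\mathbb Q$ and $\mathbb P_\varepsilon$,
$$\mathbb E\int_0^T|\Delta|\,dt+\mathbb E\Big(\int_0^T|\Delta|\,dt\Big)^2\le C\varepsilon .\tag{5.7}$$
Under either measure $N^I$ has compensator $\varepsilon\beta^0\pi(X)dt$. The definition of $\tau$ therefore gives $\mathbb E|I_T|+\mathbb E|I_T|^2\le C\varepsilon$. The drift of $S^\Delta-I$ and the density of the predictable bracket of its martingale part are bounded by $C|\Delta|$.

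Put $b_t=\sum_i\int_0^t\Delta^ids$, which is square integrable by Lemma 2.2. Taking expectations in (2.2) for $\Delta$,
$$\mathbb Eb_t\le C\int_0^t|K(t-s)|\,(\varepsilon+\mathbb Eb_s)\,ds .$$
Cauchy–Schwarz and Gronwall's lemma give $\mathbb Eb_T\le C\varepsilon$. By (2.2) again,
$$\mathbb Eb_t^2\le C\int_0^t\mathbb E|S^\Delta_s|^2ds\le C\int_0^t\big(\varepsilon+\mathbb Eb_s+\mathbb Eb_s^2\big)ds .$$
Gronwall's lemma proves (5.7).

**Step 4** (*The violation is small under $\mathbb Q$*). Consider the continuous, a.s. finite process
$$\mathcal D_t=\int_0^t\Big(\sum_i\sigma_i^2X^i(P'^i-P^i)^2+\int\kappa\,(U'-U)^2\,d\pi(X)\Big)ds .$$
By Cauchy–Schwarz and the definition of the $\beta$'s,
$$|J_t(P'-P,U'-U)|\le C\mathcal D_t^{1/2},\qquad|J_t(P'-\psi^+,U'-\psi^+\cdot\eta)|\le C(1+\mathcal D_t^{1/2}).\tag{5.8}$$
By Lemma 2.2, $\sup_t|\Upsilon_t|\in L^2(\mathbb Q)$. So (5.6) gives
$$\sup_{s\le t}|\mathfrak m_s|\le\Theta+C\varepsilon(1+\mathcal D_t^{1/2})\qquad\text{for some }\Theta\in L^2(\mathbb Q).$$

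Let $\tau_k$ be the first time $\mathcal D$ reaches $k$, capped at $T$. Then $\mathfrak m^{\tau_k}$ is a square-integrable martingale. Since $\rho\ge\kappa$, since $M$ and $M^\Delta$ are orthogonal, and since the point processes have no common jumps,
$$\mathbb E^{\mathbb Q}\mathcal D_{\tau_k}\le\mathbb E^{\mathbb Q}[\mathfrak m]_{\tau_k}=\mathbb E^{\mathbb Q}\mathfrak m_{\tau_k}^2\le2\,\mathbb E^{\mathbb Q}\Theta^2+C\varepsilon^2(1+\mathbb E^{\mathbb Q}\mathcal D_{\tau_k}).$$
For small $\varepsilon$ it follows that $\mathbb E^{\mathbb Q}\mathcal D_T<\infty$, so $\mathfrak m$ is a square-integrable martingale on $[0,T]$. Now (5.5)–(5.8) give
$$\mathbb E^{\mathbb Q}\mathcal D_T\le\mathbb E^{\mathbb Q}\mathfrak m_T^2\le C\varepsilon+C\varepsilon^2(1+\mathbb E^{\mathbb Q}\mathcal D_T).$$
Hence $\mathbb E^{\mathbb Q}\mathcal D_T\le C\varepsilon$ for small $\varepsilon$. Taking expectations in (5.6),
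$$0\ge\mathbb E^{\mathbb Q}\Upsilon_T\ge\varepsilon\,\mathbb E^{\mathbb Q}\big[\mathcal V+J_T(P'-P,U'-U)\big].$$
Dividing by $\varepsilon$ and using (5.8), we obtain
$$\mathbb E^{\mathbb Q}\mathcal V\le C\sqrt\varepsilon .\tag{5.9}$$

**Step 5** (*Return to $\mathbb P$*). By (5.7), $N^\Delta$ has no point outside an event of $\mathbb P_\varepsilon$-probability at most $C\varepsilon$. Let $\mathfrak l$ now denote the continuous local martingale appearing in $\Gamma$. When $N^\Delta$ has no point, the bounds on $\rho$ and $\rho^\Delta$ give
$$\log\Gamma_T\ge\mathfrak l_T-\tfrac12\langle\mathfrak l\rangle_T+\int_0^T\!\!\int\log\kappa\,dN-C\int_0^T(1+|X|)\,dt .$$
The first two terms are bounded in $L^1(\mathbb P_\varepsilon)$ uniformly in $\varepsilon$, because $\langle\mathfrak l\rangle_T\le C\int_0^T(|X|+|\Delta|)dt$. The last two are finite random variables on the original space.

Hence for every $\delta>0$ there is $c_\delta>0$ such that $\mathbb P_\varepsilon(\Gamma_T<c_\delta)\le\delta$ for all small $\varepsilon$. By (5.9),
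$$\mathbb E\mathcal V\le\|\mathcal V\|_\infty\,\delta+Cc_\delta^{-1}\sqrt\varepsilon .$$
Letting $\varepsilon\to0$ and then $\delta\to0$ gives $\mathcal V=0$ a.s.

**Step 6** (*Conclusion*). Letting $n\to\infty$, we get $P^i\le\psi_i^+$ a.e. for $\sigma_i^2X^i\,dt\,d\mathbb P$, and $U\le\psi^+\cdot\eta$ a.e. for $\pi(X,de)\,dt\,d\mathbb P$.

For the lower bounds, apply the same argument to $(-Y,-P,-U)$. Its data are $-\Phi$, $-f(t,x,-z,-u)$ and $-\mathcal O$, with slopes $-\theta^\mp$ and barriers $-\psi^\mp$. They satisfy the same assumptions.

We may therefore replace $(P,U)$ by $(\hat P,\hat U)$ in (5.3). With $Z=\Sigma\hat P$, this gives a tempered solution of (3.1) satisfying (3.5). Its square integrability follows from Lemma 2.2(a), and its uniqueness from Proposition 5.2. Theorem 3.5 is proved. $\square$

**Remark and conclusion.** The verification argument of [9] also allows jump terms that violate (F3), and a term $y\int g_y(t,u)\,d\nu_0$. In those cases the linearized equation need not define a probability measure. We make no claim there about uniqueness or about non-affine terminal conditions.

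## A Supplementary material and proofs

The arguments below adapt those of [1, 2, 4] to several dimensions, time-dependent coefficients and marked jumps. We use two facts about a nonzero, locally integrable, completely monotone kernel $K_i$ [15, Theorems 5.3.1 and 5.5.4].

- For $\lambda>0$, the solution of $K_i^\lambda=K_i-\lambda K_i*K_i^\lambda$ is nonnegative.
- There is a locally finite measure $\mathsf L_i$ with $\mathsf L_i*K_i=1$.

### A.1 Linear and Riccati–Volterra equations

**Lemma A.1.** *Let $B$ be a bounded Borel function with Metzler values, and let $m$ be a finite $\mathbb R^d_+$-valued measure on $[0,T]$. The equation $\chi=K*m+K*(B\chi)$ has a unique solution in $L^2$, and $\chi\ge0$. Likewise, for bounded Borel $G\ge0$, the equation $\chi=\mathcal K(G+B\chi)$ has a unique continuous solution, and $\chi\ge0$.*

**Proof.** Existence and uniqueness follow by contraction in an exponentially weighted norm. Choose $\lambda>0$ such that $B+\lambda\,\mathrm{Id}$ has nonnegative entries. The first equation is equivalent to
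$$\chi=K^\lambda*m+K^\lambda*\big((B+\lambda\,\mathrm{Id})\chi\big),$$
whose Picard iterates starting from $0$ are nonnegative. The second assertion follows by reversing time. $\square$

**Lemma A.2.** *Let $R:[0,T]\times\mathcal O\to\mathbb R^d$ be Borel. Suppose that on each compact rectangle of $\mathcal O$ it is bounded and Lipschitz in $q$, uniformly in $t$. Suppose also that $R_i$ is nondecreasing in $q_j$ for $j\ne i$. Then all assertions of Theorem 3.6(a) hold for the equation $\psi=\mathcal KR(\cdot,\psi)$. If $\psi$ solves this equation and $\psi'$ solves it with $R+\theta$ in place of $R$, where $\theta\ge0$ is bounded, then $\psi\le\psi'$.*

**Proof.** Changing one coordinate at a time, write $R(t,\psi')-R(t,\psi)=B(t)(\psi'-\psi)$ with $B$ bounded and Metzler. Lemma A.1 gives the comparison, and with $\theta=0$ it gives uniqueness.

Let $\mathcal O$ be open. A solution on $[t_0,T]$, with $0<t_0\le T$, extends to the left by contraction, since $\|K\|_{L^1(0,\delta)}\to0$ as $\delta\to0$. If a solution on $(t_*,T]$ stays in a compact subset of $\mathcal O$, then $R(\cdot,\psi)$ is bounded, so $\psi$ extends continuously to $t_*$. This proves the alternative.

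For the last assertion of Theorem 3.6(a), let $\psi$ be the maximal solution for the map $R(t,q\wedge0)$ on $\mathbb R^d$. By monotonicity and $R(t,0)\le0$,
$$R_i(t,\psi\wedge0)\le R_i\big(t,(\psi_i\wedge0)e_i\big)-R_i(t,0)=b_i(t)\psi_i,$$
where $b_i$ is bounded on compact subintervals of the interval of existence. Lemma A.1 applied to $-\psi$ gives $\psi\le0$. The lower bound on $R$ then yields
$$|\psi(t)|\le C\int_t^T|K(s-t)|\,(1+|\psi(s)|)\,ds .$$
By Cauchy–Schwarz and Gronwall's lemma, $\psi$ is bounded. So it exists on $[0,T]$. $\square$

### A.2 Proofs of the lemmas of Section 2

**Proof of Lemma 2.2.** (a) Put $A_r=\int_0^r|X|ds$. Since $X\ge0$, (2.2) gives
$$A_r\le CS_r^*,\qquad A_r^2\le C\|g_0\|_{L^1}^2+C\int_0^r|S_s|^2ds .$$
Let $\tau_n=\inf\{r:A_r\ge n\}\wedge T$. For $r\ge t$, on $\{\tau_n\ge t\}$, Doob's inequality gives
$$\mathbb E_t(S^*_{r\wedge\tau_n})^2\le C(S_t^*)^2+C\,\mathbb E_tA_{r\wedge\tau_n}^2\le C(S^*_t)^2+C\int_t^r\mathbb E_t(S^*_{s\wedge\tau_n})^2\,ds .$$
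The middle expression is finite. Gronwall's lemma and Fatou's lemma give the second estimate.

Next, $X_s-g_t(s)=\int_t^sK(s-r)\,dS_r$. By Young's convolution inequality and the Itô isometry,
$$\mathbb E_t\int_t^T|X_s-g_t(s)|^2ds\le C\|K\|_{L^2}^2\,\mathbb E_t[1+A_T^2].$$
This gives the third estimate. The same computation for $g_t-g_0$ shows that $g_t\in L^2(t,T)$ a.s.

(b) In the bounded case, replace $\rho$ by $\rho\wedge k$. The resulting exponential $\Gamma^{(k)}$ is driven by a martingale with bounded predictable bracket, so $\mathbb E\Gamma_T^{(k)}=1$. The product formula shows that $\Gamma_T^{(k)}\le C\Gamma_T$ and $\Gamma_T^{(k)}\to\Gamma_T$. Since $\Gamma$ is a supermartingale, dominated convergence gives $\mathbb E\Gamma_T=1$.

In the second case, $\mathbb Q_n=\Gamma_{\tau_n}\cdot\mathbb P$ is therefore a probability. By Girsanov's theorem and the Kunita–Watanabe inequality, $X$ is a linear growth system under $\mathbb Q_n$, uniformly in $n$. Part (a) gives $\mathbb Q_n(\tau_n<T)\le C/n^2$. Hence $\mathbb E\Gamma_T\ge\mathbb Q_n(\tau_n=T)\to1$. The last claim follows from the same application of Girsanov's theorem. $\square$

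**Proof of Lemma 2.3.** Convolving (2.2) with $\operatorname{diag}(\mathsf L_i)$ expresses $\int_0^tS_s\,ds$ as a non-anticipative function of $X$. Hence $S$ and $M$ are fixed functions of $(X,N)$, adapted to its right-continuous filtration.

Let $k:[0,T]\to\mathbb R_+^d$ and $w:[0,T]\times E\to\mathbb R_+$ be bounded and Borel, and put
$$\zeta=\exp\Big(-\int_0^Tk\cdot X\,dt-\int_0^T\!\!\int w\,dN\Big).$$
On $\mathbb R^d_-$ define
$$R_i(t,q)=-k_i+(D^\top q)_i+\tfrac12\sigma_i^2q_i^2+\int\big(e^{q\cdot\eta-w}-1-q\cdot\eta\big)\,d\nu_i .$$
By Assumption 2.1, this map satisfies the hypotheses of Lemma A.2, including those for global existence. Let $\chi=\mathcal KG\le0$ be the solution, where $G=R(\cdot,\chi)$. By (2.3) with $t=T$,
$$\zeta=c\,\Gamma_T,\qquad\Gamma=\mathcal E\Big(\int\chi\cdot dM+(e^{\chi\cdot\eta-w}-1)\star\tilde N\Big),$$
$$\log c=\int_0^TG\cdot g_0\,dt+\int_0^T\!\!\int\big(e^{\chi\cdot\eta-w}-1-\chi\cdot\eta\big)\,d\nu_0\,dt.\tag{A.1}$$
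By Lemma 2.2(b), $\Gamma$ is a martingale, so $\mathbb E\zeta=c$. These Laplace functionals determine the law of $(X,N)$.

The martingale $\Gamma$ is bounded, since $\zeta$ is. Its stochastic differential equation gives the required representation of $\zeta$. The variables $\zeta$ are stable under products and generate $\sigma(X,N)$, so their span is dense in $L^2(\sigma(X,N))$. The representable variables form a closed subspace, which completes the proof. $\square$

**Proof of Lemma 2.4.**

**Step 1** (*Approximation for deterministic $I$*). We replace the diffusion by small jumps. Add $d$ marks to $E$, the $i$-th having jump size $e_i/n$. The matrix
$$B_n=D-\Big(\int\eta_i\,d\nu_j\Big)_{ij}-n\operatorname{diag}(\sigma_i^2)$$
is Metzler. For a finite configuration of marked points, let $\mathsf J_t$ be the sum of the jump sizes up to time $t$. Let $\Delta^n$ solve
$$\Delta^n=K*d(I+\mathsf J)+K*(B_n\Delta^n).$$
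By Lemma A.1, $\Delta^n$ is nonnegative and non-anticipative. We can therefore construct, point by point, a point process with intensity $\sum_i\Delta^{n,i}\nu_i$ on $E$ and intensity $n^2\sigma_i^2\Delta^{n,i}$ at the $i$-th new mark.

Let $N^n$ be its restriction to $E$, and let $M^n$ be the compensated sum of the small jumps. Then $(\Delta^n,M^n,N^n)$ satisfies the equation in (2.1) with $g_0=K*dI$ and $\nu_0=0$, and
$$\langle M^{n,i},M^{n,j}\rangle=\delta_{ij}\int\sigma_i^2\Delta^{n,i}dt.$$
The proof of Lemma 2.2(a), run up to the $k$-th point, bounds $\mathbb E(\int|\Delta^n|dt)^2$ independently of $k$ and $n$. So the expected number of points is finite and there is no explosion. Lemma 2.2(a) and the Burkholder–Davis–Gundy inequality then give
$$\sup_n\mathbb E\Big[\|\Delta^n\|_{L^2}^2+\sup_t|M^n_t|^4+N^n([0,T]\times E)^2\Big]<\infty,\qquad\mathbb EN^n([0,T]\times de)\le C\bar\nu(de).\tag{A.2}$$

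**Step 2** (*Passage to the limit*). By (A.2), the processes $\int_0^\cdot\Delta^n dt$ and the brackets of $M^n$ are tight in the space of continuous paths, and the $N^n$ are tight as finite measures on $[0,T]\times E$. Square-integrable martingales null at $0$ with $C$-tight brackets are tight [16, Theorem VI.4.13]. The jumps of $M^n$ have size $1/n$, so its limit points are continuous.

Use Skorokhod's representation along a subsequence, with $\|\Delta^n\|_{L^2}$ as an extra coordinate. Then a.s. $\Delta^n\to\Delta\ge0$ weakly in $L^2$, $M^n\to M^\Delta$ uniformly, and $N^n\to N^\Delta$ weakly. The limit $N^\Delta$ has no atom at a fixed time, because $\mathbb EN^n([s,t]\times E)\le C\sqrt{t-s}$.

By the uniform integrability in (A.2), the following processes are martingales for the filtration of the limit, for every $\varphi\in C_b(E)$:
$$M^\Delta,\qquad M^{\Delta,i}M^{\Delta,j}-\delta_{ij}\int_0^\cdot\sigma_i^2\Delta^idt,\qquad\int_0^\cdot\!\!\int\varphi\,dN^\Delta-\sum_i\nu_i(\varphi)\int_0^\cdot\Delta^idt .$$
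For $\varphi=1$, Fatou's lemma bounds the second moment of the last martingale at time $T$ by $\mathbb EN^\Delta([0,T]\times E)$. That second moment equals $\mathbb E\sum_tN^\Delta(\{t\}\times E)^2$. So no two points occur at the same time, and $N^\Delta$ is a marked point process with the required compensator.

Finally, approximate $\eta$ in $L^1(\bar\nu)$ by bounded continuous functions. By (A.2), the resulting error in (2.2) is small in $L^1$, uniformly in $n$. So (2.2) passes to the limit. We obtain a weak solution with $g_0=K*dI$ and $\nu_0=0$.

**Step 3** (*Adapted $I$*). For a deterministic input path $\iota$, let $\mathbf P_\iota$ be the law of $(\Delta,N^\Delta)$ on the canonical space, whose filtration we denote by $(\mathcal G_t)$. By (A.1) and Fubini's theorem,
$$\mathbf E_\iota\zeta=\exp\Big(\int_0^T\chi\cdot d\iota\Big).$$
This is Borel in $\iota$. If $k$ and $w$ vanish after time $t$, so does $\chi$. By the monotone class theorem, $\mathbf P_{I(\omega)}(A)$ is therefore $\mathcal F_t$-measurable for every $A\in\mathcal G_t$.

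Equip the product space with the measure $\mathbb P(d\omega)\mathbf P_{I(\omega)}(d\omega')$ and the usual augmentation of $(\mathcal F_t\otimes\mathcal G_t)$. The measurability just proved shows that the original martingales remain martingales.

As in Lemma 2.3, $M^\Delta$ is a non-anticipative function of $(I,\Delta,N^\Delta)$. So the processes listed in Step 2 are adapted to the product filtration. They are integrable by Lemma 2.2(a), and they are martingales conditionally on $\omega$. Hence they are martingales for the product filtration.

For a bounded continuous martingale $m$ of the original space, conditioning first on $\omega$ shows that $mM^\Delta$ is a martingale. This gives the orthogonality. Conditionally on $\omega$, the process $N^\Delta$ a.s. avoids any given countable set of times, which gives the last assertion. $\square$
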